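# Retuning a Multi-Output Ridge Teacher Without Its Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-only distillation improves a fixed predictor using its outputs and fresh unlabeled covariates. For a mistuned ridge teacher with one output, it generally falls short of retraining at the right penalty. We ask whether more outputs close this gap. In a Gaussian random-effects model with $p$ features and $k\asymp p$ outputs, we find the smallest limiting regret against optimally tuned ridge, over all procedures, when the fresh covariates are few or isotropic. It is approached by distilling the teacher on its own coefficient vectors. If the teacher's penalty exceeds half the optimal one, the regret has exact order $\min\{1,p/k\}$. Below one half, there is an explicit set of penalties at which the regret stays positive as $k/p$ grows. Anisotropic fresh covariates remove this floor, and the threshold for their number is $p^2/k$. The limiting guarantees are attained by mixtures of ridge students tuned on a single labeled example.

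## 1 Introduction

A predictor often outlives access to its training set. Dang, Patil and Rinaldo (2026a) call this the *prediction-only* regime. They train a ridge student on fresh covariates labeled by a ridge teacher, and show that mixing the two predictors generically lowers the risk. They also observe a limit. In an isotropic design, a student that has the training data can refit at the optimal penalty, whereas their prediction-only student generally stays above that risk.

Their risk asymptotics concern a scalar response. Deployed linear predictors usually have many outputs fitted on one design. The image experiments of that paper use 10 to 256 outputs on 512 features, and the output layer of a language model has more outputs than features. This suggests a question:

> **Can a teacher with many outputs be retuned to the optimal penalty without its training data?**

There is reason for hope. Changing the penalty multiplies the coefficient matrix by a function of the training covariance $\widehat\Sigma$. Every coefficient vector was shaped by that same $\widehat\Sigma$, so together they form a sample from which it might be learned. Three questions follow:

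1. How close to the tuned predictor can one get with $k$ outputs?
2. Does the gap vanish as $k$ grows, and what do fresh covariates add?
3. Can this be done without knowing the penalty, the noise level or the training sample size?

Our answers also outline the paper.

- **Exact limit (Section 3).** With few or isotropic fresh covariates, the optimal regret converges to the value of a scalar least squares problem (Theorem 2). The lower bound covers all procedures.

- **Full recovery and its failure (Section 4).** The regret vanishes as $k/p$ grows, except at an explicit set of penalties (Proposition 3). For isotropic designs this set is an interval below half the optimal penalty. Above one half, the regret has exact order $\min\{1,p/k\}$ (Theorem 4). At the exceptional penalties, $n_s$ anisotropic fresh covariates restore full recovery when $kn_s/p^2$ is large, and have negligible effect when it is small (Theorem 5).

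- **Tuning with one label (Section 5).** The limits in Theorems 2 and 5 are reached by repeated distillation, with mixing weights fitted on one labeled example (Theorem 6).

## 2 Related work

**Self-distillation in ridge regression.** Dang et al. (2026b) analyze optimal mixing when the student reuses the training data. In that setting, Lecoiu, Mukherjee and Sur (2026) show that repeated self-distillation approaches the best spectral shrinkage estimator. Dang et al. (2026a) remove the training data and compute the risk of one teacher–student mixture. These risk formulas are for one output, and they give no lower bound for general prediction-only procedures. Building the student's inputs from the teacher itself is the idea of zero-shot distillation (Nayak et al., 2019).

**Training statistics from weights.** Xu et al. (2026) and Hameed et al. (2026) use the Gram matrix of a weight update as a proxy for the input covariance in model merging. Quan and Montana (2026) recover ridge sufficient statistics by submitting updates and observing repeated releases of a classifier. Staats, Thamm and Rosenow (2023) filter the singular values of trained weights to reduce the effect of label noise. We observe one fixed model and determine the best possible correction. In particular, we identify when the Gram matrix of the weights confounds different eigenspaces of the input covariance.

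**Spectral shrinkage.** Singular value shrinkage goes back to Efron and Morris (1972); see also Gavish and Donoho (2017). We use the eigenvector overlaps of Ledoit and Péché (2011), written as a Markov kernel in the manner of Biane (1998). Bun, Bouchaud and Potters (2017) review their Bayesian interpretation. Our use of fresh covariates borrows from sample-splitting covariance estimators, which evaluate one sample in the eigenbasis of another (Abadir, Distaso and Žikeš, 2014; Lam, 2016). Here the eigenbasis comes from the teacher, and the target is the lost sample covariance.

## 3 Multi-output ridge regression

### 3.1 Setup and preliminaries

The teacher is trained on $X\in\mathbb R^{n_t\times p}$ and $Y\in\mathbb R^{n_t\times k}$ with a fixed penalty $\lambda>0$. Its coefficient matrix is
$$
\widehat B=\widehat B_\lambda:=(\widehat\Sigma+\lambda I)^{-1}X^\top Y/n_t,\qquad \widehat\Sigma:=X^\top X/n_t .
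$$
The teacher is linear, so $p$ queries reveal $\widehat B$. We use the random-effects model of Dobriban and Wager (2018), with Gaussian data and independent outputs.

**Assumption 1 (Data distribution).**

(a) The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$, and their empirical law converges to $H$. Also $p/n_t\to\gamma_t\in(0,\infty)$.

(b) $Y=XB+E$, where $B$ has i.i.d. $\mathcal N(0,r^2/p)$ entries, $E$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, and $r,\sigma>0$.

(c) The fresh covariates $\widetilde X\in\mathbb R^{n_s\times p}$ have i.i.d. $\mathcal N(0,\Sigma_s)$ rows, where $\Sigma_s=\psi(\Sigma)$ for a fixed continuous $\psi>0$. The matrices $X,B,E,\widetilde X$ are independent.

(d) A calibration set $\mathcal D_{\rm cal}$ contains $n_{\rm cal}=o(p)$ further labeled examples from the training distribution. It may be empty.

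The choice $\psi(s)=s$ gives in-distribution fresh covariates, and $\psi=1$ gives isotropic ones. Write $\widetilde\Sigma:=\widetilde X^\top\widetilde X/n_s$.

The prediction risk per output of a matrix $\widetilde B$ is $R(\widetilde B):=\sigma^2+k^{-1}\|\Sigma^{1/2}(\widetilde B-B)\|_F^2$. Given the training data, the best predictor is ridge with penalty $\lambda^\star:=\sigma^2p/(r^2n_t)$. Define
$$
\operatorname{Reg}(\widetilde B):=\mathbb E\big[R(\widetilde B)-R(\widehat B_{\lambda^\star})\big],\qquad 
\operatorname{Reg}^\star:=\inf_{\widetilde B}\ \sup_{O}\ \operatorname{Reg}(\widetilde B).
$$
The infimum is over all measurable functions of $(\widehat B,\widetilde X,\mathcal D_{\rm cal})$. The supremum replaces $\Sigma$ by $O\Sigma O^\top$ with $O$ orthogonal. Thus a procedure may know every scalar parameter and the spectrum of $\Sigma$, but not its eigenvectors.

### 3.2 Regret decomposition

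Set
$$
e(x):=r^2\frac{x(x+\lambda^\star)}{(x+\lambda)^2},\qquad \phi(x):=\frac{x+\lambda}{x+\lambda^\star},
$$
and
$$
\Lambda:=e(\widehat\Sigma),\qquad \Phi:=\phi(\widehat\Sigma),\qquad S:=\frac pk\widehat B\widehat B^\top .
$$

**Proposition 1 (Regret decomposition).** Given $X$, the columns of $\sqrt p\,\widehat B$ are i.i.d. $\mathcal N(0,\Lambda)$. Moreover $\widehat B_{\lambda^\star}=\Phi\widehat B$, and every function $\widetilde B$ of $(\widehat B,\widetilde X)$ satisfies
$$
\operatorname{Reg}(\widetilde B)=k^{-1}\,\mathbb E\|\Sigma^{1/2}(\widetilde B-\Phi\widehat B)\|_F^2. \tag{1}
$$

So the teacher supplies a sample covariance matrix $S$ whose population version is $e(\widehat\Sigma)$, while retuning requires $\phi(\widehat\Sigma)$.

### 3.3 Proportional asymptotics

As $p\to\infty$, the penalty $\lambda^\star$ converges and the functions $e,\phi$ converge uniformly. We use the same symbols for their limits.

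**Key quantities and notation.** Let $\nu\ne\delta_0$ be a compactly supported law on $[0,\infty)$, and let $\gamma>0$. For $\zeta$ in the upper half-plane $\mathbb C^+$, let $\omega=\omega(\zeta)$ be the unique solution in $\mathbb C^+$ of
$$
\zeta=\omega-\gamma\omega\int\frac{t}{t-\omega}\,\nu(dt). \tag{2}
$$
Define probability measures $K_{\nu,\gamma}(t,\cdot)$ on $[0,\infty)$ by
$$
\int\frac{K_{\nu,\gamma}(t,dz)}{z-\zeta}=\frac{\omega}{\zeta(t-\omega)} . \tag{3}
$$
This kernel describes how a population eigenvector with eigenvalue $t$ spreads over the sample spectrum. Its mean is $t$.

We apply the kernel twice, once for the training sample and once for the outputs. Consider the Markov chain
$$
\tau\sim H,\qquad T\mid\tau\sim K_{H,\gamma_t}(\tau,\cdot),\qquad Z\mid T\sim K_{\nu,\gamma_k}(e(T),\cdot),
$$
where $\nu$ is the law of $e(T)$. The three variables represent eigenvalues of $\Sigma$, $\widehat\Sigma$ and $S$. Put
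$$
\mathcal E(\gamma_k):=\inf_f\ \mathbb E\big[\tau Z\,(f(Z)-\phi(T))^2\big]. \tag{4}
$$
The minimizer is $f(z)=\mathbb E[\tau\phi(T)\mid Z=z]/\mathbb E[\tau\mid Z=z]$. Define $\mathcal E(0)$ by (4) with $Z=e(T)$. Define $\mathcal E(\infty)$ in the same way, with $f$ restricted to constants.

**Theorem 2 (Optimal regret).** Under Assumption 1, let $p/k\to\gamma_k\in(0,\infty)$. Suppose that $n_s=o(p)$, or that $\Sigma_s$ is a multiple of $I$ and $n_s$ is arbitrary. Then
$$
\operatorname{Reg}^\star\to\mathcal E(\gamma_k),
$$
and this value is approached by the predictors $f(S)\widehat B$ with $f$ bounded and continuous. Moreover $\mathcal E(\gamma_k)\ge\mathcal E(0)$, and $\mathcal E(\gamma_k)$ tends to $\mathcal E(0)$ as $\gamma_k\to0$ and to $\mathcal E(\infty)$ as $\gamma_k\to\infty$.

With few outputs, then, nothing beats multiplying the teacher by a constant. With many outputs, the best correction is a nonlinear change of its singular values. When $\Sigma=I$, the theorem covers any number of fresh covariates.

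## 4 Full recovery and its failure

### 4.1 The penalties that lose information

The law of $T$ has a continuous density on $(0,\infty)$. Let $\mathcal B$, the *bulk*, be the open set where this density is positive.

**Proposition 3 (Exceptional penalties).** We have $\mathcal E(0)>0$ if and only if $\lambda<\lambda^\star/2$ and there are distinct $x,x'\in\mathcal B$ with
$$
\frac{\lambda}{x+\lambda}+\frac{\lambda}{x'+\lambda}=\frac{\lambda^\star-2\lambda}{\lambda^\star-\lambda}. \tag{5}
$$
For $\Sigma=I$ and $x_\pm:=(1\pm\sqrt{\gamma_t})^2$, this condition is
$$
\frac{\lambda^\star x_-}{\lambda^\star+2x_-}<\lambda<\frac{\lambda^\star x_+}{\lambda^\star+2x_+}.
$$

When $\lambda<\lambda^\star/2$, the function $e$ rises and then falls. Two eigenspaces of $\widehat\Sigma$ can then produce the same singular value of the teacher while needing different corrections.

For example, take $\Sigma=I$, $\gamma_t=4$ and $r=\sigma$, so that $\lambda^\star=4$. Enough outputs permit full retuning unless $2/3<\lambda<18/11$. A teacher with $\lambda=0.01$ can be repaired, but one with $\lambda=1$ cannot.

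### 4.2 The number of outputs needed

Write $\theta:=\lambda^\star/\lambda$. For $\theta<2$ there is an explicit retuning rule, given by
$$
g(z):=\frac{2}{\theta+\sqrt{\theta^2+4(1-\theta)\min\{z/r^2,1\}}}.
$$

**Theorem 4 (Exact order of the regret).** Suppose Assumption 1 holds with $n_{\rm cal}=0$.

(a) If $\theta<2$ and $k\ge p$, then $\operatorname{Reg}(g(S)\widehat B)\le Cp/k$, where $C$ depends only on $\theta$, $r$ and $s_+$. This also holds conditionally on any fixed design $X$.

(b) If $\lambda\ne\gamma_t\sigma^2/r^2$, there is $c>0$ such that, for all large $p$ and all $k$ and $n_s$, every procedure has regret at least $c\min\{1,p/k\}$. This holds even if $\Sigma$ is known.

The zero predictor has bounded regret, so the order is $\min\{1,p/k\}$ for every mistuned teacher above half the optimal penalty. By part (b), no amount of unlabeled data can substitute for outputs.

### 4.3 The number of fresh covariates needed

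Call the fresh covariates *informative* if $\psi$ is monotone and is not constant on the support of $H$. In-distribution covariates are informative whenever $H$ is not a point mass. So are many out-of-distribution choices, such as $\Sigma_s=\Sigma^{-1}$.

**Theorem 5 (Threshold for fresh covariates).** Under Assumption 1, let $p/k\to\gamma_k\in(0,1]$ and $p/n_s\to\gamma_s\in(0,\infty)$.

(a) For a constant $C$ not depending on $\gamma_k$ or $\gamma_s$,
$$
\liminf_{p\to\infty}\operatorname{Reg}^\star\ge\mathcal E(\gamma_k)-C(\gamma_k\gamma_s)^{-1/4}.
$$

(b) Suppose the fresh covariates are informative. For every $\lambda>0$ and $\epsilon>0$, there is $\gamma_0>0$ such that $\max\{\gamma_k,\gamma_k\gamma_s\}\le\gamma_0$ implies $\limsup_{p\to\infty}\operatorname{Reg}^\star\le\epsilon$.

Here $1/(\gamma_k\gamma_s)$ is the limit of $kn_s/p^2$, and $kn_s$ counts the scalar pseudo-labels on the fresh sample. At an exceptional penalty, as $\gamma_k\to0$, the regret tends to $\mathcal E(0)>0$ if this ratio tends to zero. It tends to zero if the ratio diverges. In particular, full recovery is possible when $n_s$ is a small fraction of $p$, far too few to estimate $\Sigma$.

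The procedure in part (b) compresses $\widetilde\Sigma$ to narrow spectral bands of $S$. Each band contains at most two groups of eigenvectors of $\widehat\Sigma$. The compressed matrix is nearly scalar on each group, with different scalars, so diagonalizing it separates them.

## 5 Data-dependent tuning

The procedures above use population quantities. We now replace them by ordinary distillation steps.

Consider two unlabeled designs. The first is $\sqrt p\,\widehat B^\top$, whose rows are the teacher's rescaled coefficient vectors. The second is $\widetilde X$. Distilling a linear predictor on these designs with ridge penalty 1 multiplies its coefficients by
$$
M_1:=S(S+I)^{-1}\qquad\text{or}\qquad M_2:=\widetilde\Sigma(\widetilde\Sigma+I)^{-1},
$$
with $M_2=0$ if $n_s=0$.

Each word $w$ in $\{1,2\}$ of length $j\le D$ gives a student $\widehat B^w:=M_{w_1}\cdots M_{w_j}\widehat B$. The empty word gives the teacher. Let $\widetilde B_\xi:=\sum_w\xi_w\widehat B^w$. Given one calibration example $(x_0,y_0)$, choose
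$$
\widehat\xi\in\operatorname*{argmin}_{\|\xi\|_1\le D}\ \|y_0-\widetilde B_\xi^\top x_0\|^2 .
$$

**Theorem 6 (Calibration with one example).** In the setting of Theorem 2,
$$
\lim_{D\to\infty}\limsup_{p\to\infty}\operatorname{Reg}(\widetilde B_{\widehat\xi})=\mathcal E(\gamma_k).
$$
In the setting of Theorem 5(b), the same double limit is at most $\epsilon$.

The procedure uses none of $\lambda$, $n_t$, $r$, $\sigma$, $H$ or $\psi$. One example suffices because its loss averages over many outputs and many features.

## 6 Discussion

### 6.1 Anisotropic signals

The role of the factor one half extends beyond isotropic signals. Suppose the columns of $B$ are i.i.d. $\mathcal N(0,\Sigma_\beta/p)$. Put $M:=\widehat\Sigma(\widehat\Sigma+\lambda I)^{-1}$ and $a:=\sigma^2p/(n_t\lambda)$. The columns of $\sqrt p\,\widehat B$ then have covariance $M(\Sigma_\beta-aI)M+aM$.

If $\Sigma_\beta\succeq(a/2)I$, this covariance determines $M$. Indeed, let $M,M'$ be two solutions with average $\bar M$, so that $0\preceq\bar M\prec I$. Subtracting their equations gives
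$$
(M-M')N+N^\top(M-M')=0,\qquad N:=(\Sigma_\beta-aI)\bar M+(a/2)I .
$$
The eigenvalues of $N$ are those of $\bar M^{1/2}(\Sigma_\beta-aI)\bar M^{1/2}+(a/2)I\succ0$, so $M=M'$. With known parameters, $p$ fixed and $k\to\infty$, such a teacher therefore reveals $X^\top X$. This matters when the training data are withheld for privacy.

### 6.2 Limitations

The results assume independent Gaussian outputs and squared loss. They do not cover one-hot labels or low-rank signals. Proposition 3 and Theorem 5 take $p\to\infty$ first, so they do not describe $k$ growing like a higher power of $p$. For informative fresh covariates with $\gamma_k$ and $\gamma_s$ both fixed, we bound the optimal regret but do not find its exact value.

## References

- Abadir, K., Distaso, W. and Žikeš, F. (2014). Design-free estimation of variance matrices. *J. Econometrics* 181.
- Biane, P. (1998). Processes with free increments. *Math. Z.* 227.
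- Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Bun, J., Bouchaud, J.-P. and Potters, M. (2017). Cleaning large correlation matrices: tools from random matrix theory. *Phys. Rep.* 666.
- Dang, H., Patil, P. and Rinaldo, A. (2026a). Prediction-only distillation in linear and logistic regression. arXiv:2607.15450.
- Dang, H., Patil, P. and Rinaldo, A. (2026b). Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565.
- Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46.
- Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations. *Biometrika* 59.
- Gavish, M. and Donoho, D. (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
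- Hameed, M. G. A. et al. (2026). Model merging via data-free covariance estimation. arXiv:2604.01329.
- Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* 44.
- Lecoiu, R., Mukherjee, D. and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
- Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151.
- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.
- Nayak, G. K. et al. (2019). Zero-shot knowledge distillation in deep networks. *ICML*.
- Quan, Y. and Montana, G. (2026). Client-side probing of deleted ridge statistics in federated unlearning. arXiv:2609.04475.
- Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.* 81.
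- Silverstein, J. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.
- Staats, M., Thamm, M. and Rosenow, B. (2023). Boundary between noise and information applied to filtering neural network weight matrices. *Phys. Rev. E* 108.
- Xu, B. et al. (2026). ACE-Merging: data-free model merging with adaptive covariance estimation. arXiv:2603.02945.

---

# Supplement

## A Notation and background

For a $p\times p$ matrix, write $\overline{\operatorname{tr}}A:=\operatorname{tr}A/p$ and $\|A\|_2:=\|A\|_F/\sqrt p$. The operator norm is $\|A\|$, the pseudoinverse is $A^\dagger$, and $[A,A']:=AA'-A'A$. Constants $C,c>0$ may depend on $\lambda,r,\sigma,\gamma_t,s_\pm,H,\psi$ and on an upper bound for $\gamma_k$.

The sample covariance matrices below have operator norms with bounded moments. These norms stay below a constant with probability tending to one. Limits in probability of the traces we use are therefore also limits in mean.

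For symmetric $A,A'$ and Lipschitz $h$, expanding in the two eigenbases gives
$$
\|h(A)-h(A')\|_2\le\operatorname{Lip}(h)\,\|A-A'\|_2. \tag{6}
$$

We use three published facts.

**(F1) Deterministic equivalents** (Ledoit and Péché, 2011; Rubio and Mestre, 2011). Let $\widehat M$ be the sample covariance of $n$ independent $\mathcal N(0,M)$ vectors. Suppose $p/n\to\gamma$, $\|M\|$ is bounded, and the spectral law of $M$ tends to $\nu$. For deterministic $A$ of bounded norm and continuous $f$,
$$
\overline{\operatorname{tr}}[Af(\widehat M)]-\overline{\operatorname{tr}}[A\,(K_{\nu,\gamma}f)(M)]\to0\quad\text{in probability},
$$
where $(Kf)(t):=\int f(z)K(t,dz)$. The cited results treat resolvents, and uniform approximation gives continuous $f$.

**(F2) Boundary behavior** (Silverstein and Choi, 1995). The function $-1/\omega$ extends continuously to $(0,\infty)$. There the limiting spectral law of $\widehat M$ has density $\operatorname{Im}(-1/\omega)/(\pi\gamma)$. Where this density is positive, $\operatorname{Im}\omega>0$ and (2) holds.

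**(F3) Transport on rotation groups** (Meckes, 2019, Chapter 5; Bobkov and Götze, 1999). Equip a product of copies of $SO(m)$, $m\ge3$, with the Frobenius metric. For every 1-Lipschitz $F$ and every law $q$,
$$
(\mathbb E_qF-\mathbb E_{\rm Haar}F)^2\le (C_0/m)\operatorname{KL}(q\,\|\,\mathrm{Haar}),
$$
where $C_0$ is an absolute constant.

Apply (F1) first to $S$ given $X$, and then to $\widehat\Sigma$. For continuous $h,f$ and bounded continuous $a,b$, this gives
$$
\overline{\operatorname{tr}}\big[h(\Sigma)\,a(\widehat\Sigma)\,f(S)\,b(\widehat\Sigma)\big]\to\mathbb E[h(\tau)a(T)b(T)f(Z)]. \tag{7}
$$
Taking imaginary parts in (2) gives
$$
\operatorname{Im}\zeta=\operatorname{Im}\omega\,\Big(1-\gamma\int\frac{t^2}{|t-\omega|^2}\,\nu(dt)\Big). \tag{8}
$$

## B Proofs in Section 3

### B.1 Proof of Proposition 1

Given $X$, the columns of $\widehat B$ are independent centered Gaussians with covariance
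$$
(\widehat\Sigma+\lambda I)^{-2}\big(r^2\widehat\Sigma^2/p+\sigma^2\widehat\Sigma/n_t\big)=\Lambda/p .
$$
The identity $\widehat B_{\lambda^\star}=\Phi\widehat B$ is immediate. Finally, $\widehat B_{\lambda^\star}=\mathbb E[B\mid X,Y,\widetilde X]$, so (1) follows from orthogonality of conditional expectations. ∎

From now on we write $\sqrt p\,\widehat B=\Lambda^{1/2}W$, where $W$ is a standard Gaussian matrix independent of $X$.

### B.2 A lower bound for all procedures

The idea is that rotations within narrow spectral bands of $S$ barely change the likelihood. The data then say little about such rotations, so no procedure gains much by treating directions within a band differently.

**Lemma 7.** Let $p/k\to\gamma_k\in(0,\infty)$. Set $\alpha:=\limsup n_s/p$, or $\alpha:=0$ if $\Sigma_s$ is a multiple of $I$. For all $\eta,\delta\in(0,1)$,
$$
\liminf\operatorname{Reg}^\star\ge\mathcal E(\gamma_k)-C\Big(\eta+\frac{\delta}{\eta^2\gamma_k}+\frac\alpha\delta\Big).
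$$

*Proof.* Give $O$ the Haar prior, and let $\Sigma$ denote the rotated covariance. We bound the average regret.

**Step 1: the effect of the calibration labels.** Let $\Delta:=\mathbb E[B\mid \Sigma,X,Y,\mathcal D_{\rm cal}]-\Phi\widehat B$. Orthogonality gives
$$
k\operatorname{Reg}(\widetilde B)=\mathbb E\|\Sigma^{1/2}(\widetilde B-\Phi\widehat B-\Delta)\|_F^2-\mathbb E\|\Sigma^{1/2}\Delta\|_F^2 .
$$
Given the covariates, each column of $\Delta$ has covariance equal to a difference of two posterior covariances. This difference has rank at most $n_{\rm cal}$ and norm at most $r^2/p$. Hence $k^{-1}\mathbb E\|\Delta\|_F^2\to0$, and it suffices to bound
$$
\mathcal L:=k^{-1}\mathbb E\|\Sigma^{1/2}(\widetilde B-\Phi\widehat B)\|_F^2 .
$$

**Step 2: blocks.** Let $(z_i,u_i)$ be the eigenpairs of $S$ with $z_i>0$. Fix a constant $z_+$ such that $Z\le z_+$ and $\mathbb P(\|S\|>z_+)\to0$.

Sort the $z_i$ in $[\eta,z_+]$ and cut them into consecutive blocks of size $m:=\lceil\delta p\rceil$. Discard the incomplete block and every block of diameter greater than $\delta/\eta$. This discards at most $(z_+\eta/\delta+1)m\le C(\eta+\delta)p$ eigenvalues.

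For a retained block $b$, let $P_b$ be its spectral projector and $\bar z_b$ its mean eigenvalue. Let $\mathbb G:=\prod_bSO(\operatorname{range}P_b)$, acting as the identity on the remaining directions. An orthogonal matrix $U$ acts on $\vartheta:=(\Sigma,\widehat\Sigma)$ by conjugating both entries.

**Step 3: the posterior is close to invariant.** Reveal $V:=\operatorname{range}\widehat\Sigma$. Given $V$, the law of $\vartheta$ is invariant under $O(V)$, and so is $\det(\Lambda|_V)$. By Proposition 1, the posterior given $(\widehat B,V)$ is therefore $e^{-\ell(\vartheta)}$ times an $O(V)$-invariant measure, where
$$
\ell(\vartheta):=\frac k2\operatorname{tr}(\Lambda^\dagger S)=\frac k2\sum_iz_i\,u_i^\top\Lambda^\dagger u_i .
$$

Put $a_i:=\mathbb E[u_i^\top\Lambda^\dagger u_i\mid\widehat B,V]$. We claim that $z_i>z_j$ implies $a_i\le a_j$. The reflection exchanging $u_i$ and $u_j$ changes the sign of $d:=u_i^\top\Lambda^\dagger u_i-u_j^\top\Lambda^\dagger u_j$. Also $\ell$ equals $k(z_i-z_j)d/4$ plus a term invariant under this reflection. So $d$ has nonpositive posterior mean, which proves the claim.

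Since $z_iu_iu_i^\top\preceq S$, we also have $z_iu_i^\top\Lambda^\dagger u_i\le\|W\|^2/k$. Together with monotonicity, this shows that the oscillations of $a_i$ over the retained blocks have a sum of expectation at most $C/\eta$.

Now draw $U$ from Haar measure on $\mathbb G$, and reveal $\vartheta_0:=U^{-1}\vartheta$. Given $\mathcal F_0:=\sigma(\widehat B,V,\vartheta_0)$, the matrix $U$ has Haar density $q_0\propto e^{-\ell(U\vartheta_0)}$. Jensen's inequality gives $\operatorname{KL}(q_0\|\mathrm{Haar})\le\mathbb E_{\rm Haar}\ell-\mathbb E_{q_0}\ell$. Haar averaging replaces $z_i$ by $\bar z_b$ in $\ell$. Since $\sum_{i\in b}(\bar z_b-z_i)=0$, we obtain
$$
\mathbb E\operatorname{KL}(q_0\|\mathrm{Haar})\le\frac k2\,\mathbb E\sum_b\sum_{i\in b}a_i(\bar z_b-z_i)\le\frac{Ckm\delta}{\eta^2}.
$$

Let $\mathcal F$ add $(\widetilde X,\mathcal D_{\rm cal})$ to $\mathcal F_0$, and let $q$ be the law of $U$ given $\mathcal F$. The expected divergence increases by the conditional mutual information between $U$ and these data.

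The added data depend on everything else only through $(\Sigma,B)$. The increase is thus at most the expected divergence of their law given $(\Sigma,B)$ from any fixed law. Taking a Gaussian law with independent coordinates bounds it by $C\{n_sp+n_{\rm cal}(p+k)\}$. The term $n_sp$ is absent if $\Sigma_s$ is a multiple of $I$. Therefore
$$
\mathbb E\operatorname{KL}(q\|\mathrm{Haar})\le Ckm\delta/\eta^2+C(\alpha+o(1))p^2. \tag{9}
$$

**Step 4: comparison with blockwise rescaling.** Define
$$
f_b:=\frac{\operatorname{tr}(\Sigma\Phi P_b)}{\operatorname{tr}(\Sigma P_b)},\qquad \Xi:=\sum_b\Sigma(f_bI-\Phi)P_b .
$$
The $f_b$ are bounded and $\mathbb G$-invariant, hence $\mathcal F_0$-measurable. So $\Xi=U\Xi_0U^\top$, where $\Xi_0$ is $\mathcal F_0$-measurable and $\|\Xi_0\|\le C$.

For any matrix $A$, the Haar average of $UAP_bU^\top$ is $\operatorname{tr}(AP_b)P_b/m$. The Haar average of $\Xi$ is therefore zero. Applying (F3) to $U\mapsto\langle A,U\Xi_0U^\top\rangle$ and maximizing over $\|A\|_F=1$ gives
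$$
\|\mathbb E[\Xi\mid\mathcal F]\|_F^2\le(C/m)\operatorname{KL}(q\|\mathrm{Haar}). \tag{10}
$$

Let $v_i$ be the right singular vectors of $\widehat B$, so that $\widehat Bv_i=(kz_i/p)^{1/2}u_i$. Set $t_i:=(kz_i/p)^{-1/2}\widetilde Bv_i$, which is $\mathcal F$-measurable. With $\|v\|_\Sigma^2:=v^\top\Sigma v$,
$$
\mathcal L\ge\frac1p\,\mathbb E\sum_b\sum_{i\in b}z_i\|t_i-\Phi u_i\|_\Sigma^2 .
$$
For $i\in b$,
$$
\|t_i-\Phi u_i\|_\Sigma^2\ge\|(f_bI-\Phi)u_i\|_\Sigma^2+2(t_i-f_bu_i)^\top\Xi u_i+s_-\|t_i-f_bu_i\|^2 .
$$
Given $\mathcal F$, the last two terms have mean at least $-\|\mathbb E[\Xi\mid\mathcal F]u_i\|^2/s_-$. By (9) and (10),
$$
\mathcal L\ge\frac1p\,\mathbb E\sum_b\sum_{i\in b}z_i\|(f_bI-\Phi)u_i\|_\Sigma^2-C\Big(\frac{\delta}{\eta^2\gamma_k}+\frac\alpha\delta\Big)-o(1). \tag{11}
$$

**Step 5: the limit.** By (7), for an interval $J\subset[\eta,z_+]$ and a scalar $f$,
$$
\frac1p\sum_{z_i\in J}z_i\|(fI-\Phi)u_i\|_\Sigma^2\to\mathbb E[\tau Z(f-\phi(T))^2;\,Z\in J].
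$$
The convergence is uniform in $J$, because both sides are positive measures and $Z$ has no positive atoms. It is uniform in bounded $f$, because both sides are quadratic in $f$. Eigenvalue counts converge uniformly in $J$ as well.

There are at most $1/\delta$ retained blocks, and their convex hulls are disjoint. Under the law of $Z$, the part of $[\eta,z_+]$ that they miss has mass at most $C(\eta+\delta)+o_{\mathbb P}(1)$. The event $Z<\eta$ contributes at most $C\eta$ to (4) for bounded $f$.

Use in (4) the function equal to $f_b$ on the hull of $b$ and to zero elsewhere. This shows that the first term in (11) is at least $\mathcal E(\gamma_k)-C(\eta+\delta)-o(1)$. Since $\delta\le C\delta/(\eta^2\gamma_k)$, the lemma follows. ∎

### B.3 Proof of Theorem 2

For bounded continuous $f$, (1) and (7) give
$$
\operatorname{Reg}(f(S)\widehat B)=\mathbb E\,\overline{\operatorname{tr}}\big[\Sigma(f(S)-\Phi)S(f(S)-\Phi)\big]\to\mathbb E[\tau Z(f(Z)-\phi(T))^2].
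$$
This regret does not depend on $O$, and such $f$ are dense in the relevant $L^2$ space. That proves the upper bound. For the lower bound, use Lemma 7 with $\alpha=0$, and let $\delta\to0$ and then $\eta\to0$.

For $t>0$, the measure $K'(t,dz):=zK_{\nu,\gamma_k}(t,dz)/t$ is a probability law. The objective in (4) equals
$$
\mathbb E\Big[\tau e(T)\int(f(z)-\phi(T))^2K'(e(T),dz)\Big].
$$
Jensen's inequality in the inner integral gives $\mathcal E(\gamma_k)\ge\mathcal E(0)$. As $\gamma_k\to0$, we have $\omega(\zeta)\to\zeta$, so $Z\to e(T)$ in probability by (3). Using bounded continuous $f$ then gives $\mathcal E(\gamma_k)\to\mathcal E(0)$.

Finally, $K'(t,\cdot)$ has Stieltjes transform $1/(t-\omega)$. By (8), $(|\omega|+\|e\|_\infty)^2\ge\gamma_k\int t^2d\nu$ throughout $\mathbb C^+$. So as $\gamma_k\to\infty$, the imaginary parts of these transforms at any two $t,t'\in(0,\|e\|_\infty]$ have ratio $1+O(\gamma_k^{-1/2})$, uniformly in $\zeta$.

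By Stieltjes inversion, $K'(t,\cdot)\ge(1-O(\gamma_k^{-1/2}))K'(t',\cdot)$. Fixing $t'$ gives $\mathcal E(\gamma_k)\ge(1-O(\gamma_k^{-1/2}))\mathcal E(\infty)$. Constant $f$ gives $\mathcal E(\gamma_k)\le\mathcal E(\infty)$. ∎

## C Proofs in Section 4

### C.1 Proof of Proposition 3

With $w:=x/(x+\lambda)\in[0,1)$,
$$
1/\phi(x)=\theta+(1-\theta)w,\qquad e(x)=r^2w\{\theta+(1-\theta)w\}. \tag{12}
$$
Distinct $x,x'$ have the same value of $e$ exactly when $(\theta-1)(w+w')=\theta$. This requires $\theta>2$, and it rearranges to (5).

If $\mathcal B$ contains no such pair, then $\phi(T)$ is almost surely a function of $e(T)$, and $\mathcal E(0)=0$.

If it contains such a pair, then $e$ is a local diffeomorphism at both points, and $T$ has positive density near both. With positive probability, the law of $T$ given $e(T)$ then has two atoms. Since $\phi$ is injective, $\mathcal E(0)>0$.

For $\Sigma=I$, the bulk is $(x_-,x_+)$. It contains such a pair exactly when it contains the maximizer $\lambda\lambda^\star/(\lambda^\star-2\lambda)$ of $e$. Solving for $\lambda$ gives the stated interval. ∎

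### C.2 Proof of Theorem 4

**(a)** Put $y:=1/\phi(x)$. By (12), $(2y-\theta)^2=\theta^2+4(1-\theta)e(x)/r^2$. For $\theta<2$ we have $2y>\theta$ and $e\le r^2$, so $g\circ e=\phi$.

The expression under the square root in $g$ lies between $\theta^2$ and $(2-\theta)^2$, so $g$ is Lipschitz. By (1) and (6), the regret given $X$ is at most
$$
s_+\operatorname{Lip}(g)^2\,\mathbb E\big[\|S\|\,\|S-\Lambda\|^2\mid X\big].
$$
Now $\|S-\Lambda\|\le r^2\|WW^\top/k-I\|$. For $k\ge p$, the $j$th moment of the last norm is $O((p/k)^{j/2})$. This gives the bound.

**(b)** We use a van Trees argument (Gill and Levit, 1995) on the orthogonal group. Treat $\Sigma$ as known, so that $\widetilde X$ is irrelevant. First let $k\ge p$.

Let $V$ be the span of the top $N:=\lfloor\min\{p,n_t\}/2\rfloor$ eigenvectors of $\widehat\Sigma$. A subscript $V$ denotes compression to $V$. Let $\mathcal F$ reveal $\widehat B$, $V$, the eigenvalues of $\widehat\Sigma$, and $\widehat\Sigma|_{V^\perp}$. Given $\mathcal F$, the eigenbasis of $\widehat\Sigma_V$ has Haar density proportional to $e^{-\ell}$, where
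$$
\ell=\frac{n_t}2\operatorname{tr}\big((\Sigma^{-1})_V\widehat\Sigma_V\big)+\frac k2\operatorname{tr}(\Lambda_V^{-1}S_V).
$$
The derivative of $\ell$ along an antisymmetric generator $A$ is $\langle A,J\rangle$, with
$$
J=\frac{n_t}2\big[(\Sigma^{-1})_V,\widehat\Sigma_V\big]+\frac k2\big[S_V-\Lambda_V,\Lambda_V^{-1}\big].
$$

Let $A^\circ$ denote the traceless part of $A$. There is an $\mathcal F$-measurable event of probability at least $1/2$ on which
$$
S_V\succeq cI,\qquad \|\Phi_V^\circ\|_F^2\ge cp,\qquad \mathbb E[\|J\|_F^2\mid\mathcal F]\le Ckp^2 .
$$
To see this, note that the eigenvalues of $\widehat\Sigma_V$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. The first bound then follows from $N\le k/2$. The second holds because their limiting law has no atoms and $\phi$ is strictly monotone. The third follows from $\mathbb E\|S_V-\Lambda_V\|_F^2\le Cp^2/k$ and Markov's inequality.

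Put $\bar\Phi:=\mathbb E[\Phi_V\mid\mathcal F]$, $\Delta:=\Phi_V-\bar\Phi$ and $v:=\mathbb E[\|\Delta\|_F^2\mid\mathcal F]$. Integrating $\langle\Delta,[A,\bar\Phi]\rangle$ by parts along $A$ gives
$$
\|[A,\bar\Phi]\|_F^2=\mathbb E\big[\langle\Delta,[A,\bar\Phi]\rangle\langle A,J\rangle\mid\mathcal F\big].
$$
Summing over an orthonormal basis of antisymmetric matrices yields, on the event above,
$$
N\|\bar\Phi^\circ\|_F^2=\mathbb E\big[\langle\Delta,[J,\bar\Phi]\rangle\mid\mathcal F\big]\le C\sqrt{vkp^2}.
$$
Also $\|\bar\Phi^\circ\|_F^2=\|\Phi_V^\circ\|_F^2-v\ge cp-v$. Hence $v\ge c'p^2/k$. By (1), every procedure has regret at least
$$
(s_-/p)\,\mathbb E\operatorname{tr}(\Delta S_V\Delta)\ge c''p/k .
$$

If $k<p$, apply the given procedure separately to $\lceil p/k\rceil$ groups of $k$ outputs. This leaves the regret unchanged, and the total number of outputs lies in $[p,2p]$. The previous bound applies. ∎

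### C.3 Three lemmas for Theorem 5

In Lemmas 8 and 9, $\omega$ solves (2) for $(H,\gamma_t)$. By (3) and (F2), for $x\in\mathcal B$ the law of $\tau$ given $T=x$ has $H$-density
$$
q_x(s)=\frac{\gamma_t|\omega(x)|^2}{x}\,\frac{s}{|s-\omega(x)|^2}.
$$
Define $\bar\psi(x):=\int\psi q_x\,dH$ on $\mathcal B$, and $\bar\psi:=0$ elsewhere.

**Lemma 8.** If the fresh covariates are informative, then $\bar\psi$ is strictly monotone on $\mathcal B$.

*Proof.* We use a single-crossing argument twice. Suppose the difference $d$ of two probability densities with respect to $H$ has the sign of $s-s_0$. If $h$ is nondecreasing and not $H$-almost everywhere constant, then $\int hd\,dH=\int(h-h(s_0))d\,dH>0$.

Take $x<x'$ in $\mathcal B$, with corresponding values $\omega,\omega'$. By (8), $\pi_x(s):=\gamma_ts^2/|s-\omega|^2$ is a probability density. Subtracting the two instances of (2) gives
$$
\operatorname{Re}\frac{x'-x}{\omega'-\omega}=1-\gamma_t\operatorname{Re}\int\frac{s^2\,dH}{(s-\omega)(s-\omega')}=\frac{\gamma_t}2\int s^2\Big|\frac1{s-\omega'}-\frac1{s-\bar\omega}\Big|^2dH>0 .
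$$
So $\operatorname{Re}\omega'>\operatorname{Re}\omega$. The difference $\pi_{x'}-\pi_x$ therefore has the sign of the increasing affine function $|s-\omega|^2-|s-\omega'|^2$.

Put $a:=|\omega|^2/x$ and $a':=|\omega'|^2/x'$. Since $q_x=a\pi_x/s$, we have $1/a=\int s^{-1}\pi_x\,dH$. Single crossing with $h(s)=-1/s$ gives $a'>a$.

Next, $q_{x'}-q_x$ has the sign of $a'|s-\omega|^2-a|s-\omega'|^2$. This quadratic has positive leading coefficient, and its value at zero is $aa'(x-x')<0$. It thus has exactly one positive root. Single crossing with $h=\pm\psi$ finishes the proof. ∎

Let $(x_i,w_i)$ be the eigenpairs of $\widehat\Sigma$, and define
$$
\Gamma_p:=\mathbb E\,\frac1p\sum_{i,j}(w_i^\top\Sigma_sw_j)^2\,\delta_{(x_i,x_j)} .
$$

**Lemma 9.** The measures $\Gamma_p$ converge weakly to a finite measure $\Gamma$, and
$$
\Gamma\{(x,x'):e(x)=e(x')>0\}=\mathbb E\,\bar\psi(T)^2 .
$$

*Proof.* We first derive a standard two-resolvent formula; Dang et al. (2026a) use its version at equal spectral parameters. For distinct nonreal $\zeta,\zeta'$, write $Q:=(\widehat\Sigma-\zeta I)^{-1}$, $Q':=(\widehat\Sigma-\zeta'I)^{-1}$ and $N:=Q\Sigma_sQ'$. Extend $\omega$ to the lower half-plane by conjugation, and set
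$$
I_0:=\int\frac{\psi(s)^2\,dH}{(s-\omega)(s-\omega')},\qquad I_1:=\int\frac{s\psi(s)\,dH}{(s-\omega)(s-\omega')}.
$$
Gaussian integration by parts in $X$ gives, in operator norm,
$$
\mathbb E[\widehat\Sigma N]=\Sigma\,\mathbb E\Big[\Big(1-\frac{\operatorname{tr}\widehat\Sigma Q}{n_t}\Big)N-\frac{\operatorname{tr}\widehat\Sigma N}{n_t}\,Q'\Big]+O(1/n_t).
$$
By (F1) and the resolvent identity, the two scalar factors converge to $\zeta/\omega$ and to $t:=\gamma_tI_1(\omega-\omega')/(\zeta-\zeta')$. Since $\widehat\Sigma N=\Sigma_sQ'+\zeta N$, it follows that
$$
(\zeta/\omega)(\Sigma-\omega I)\,\mathbb EN=(\Sigma_s+t\Sigma)\,\mathbb EQ'+o(1).
$$
Solving for $\mathbb EN$ gives the limit of $\mathbb E\,\overline{\operatorname{tr}}(\Sigma_sN)$. The tight sequence $\Gamma_p$ therefore converges, and
$$
F(\zeta,\zeta'):=\int\frac{d\Gamma(x,x')}{(x-\zeta)(x'-\zeta')}=\frac{\omega\omega'}{\zeta\zeta'}\Big(I_0+\gamma_t\frac{\omega-\omega'}{\zeta-\zeta'}I_1^2\Big).
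$$

Each marginal of $\Gamma$ is at most $\|\psi\|_\infty^2$ times the law of $T$. So on $(0,\infty)^2$, the measure $\Gamma$ is carried by $\mathcal B^2$.

By (F2), $F$ stays bounded as $\zeta$ and $\zeta'$ approach disjoint compact subintervals of $\mathcal B$ from either side. Stieltjes inversion shows that $\Gamma$ is absolutely continuous off the diagonal of $\mathcal B^2$. It thus gives no mass to the curve $\{e(x)=e(x'),\ x\ne x'\}$.

For the diagonal, let $\chi$ be continuous with compact support in $\mathcal B$. The quantity
$$
\frac\eta\pi\int\frac{\chi(u)\,du}{(x-u-i\eta)(x'-u+i\eta)}
$$
is bounded by $\|\chi\|_\infty$ and tends to $\chi(x)\mathbf 1\{x=x'\}$ as $\eta\downarrow0$. Hence
$$
\int_{x=x'}\chi\,d\Gamma=\lim_{\eta\downarrow0}\frac\eta\pi\int\chi(u)F(u+i\eta,u-i\eta)\,du=\int\chi(u)\,\bar\psi(u)^2\frac{\operatorname{Im}\omega(u)}{\pi\gamma_t|\omega(u)|^2}\,du .
$$
The last fraction is the density of $T$, which proves the lemma. ∎

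**Lemma 10.** If $\delta\to0$ and $\gamma_k/\delta\to0$, then $(Z-e(T))/\delta\to0$ in probability.

*Proof.* If $e(T)=0$, then $Z=0$. On $(0,\infty)$, the law $\nu$ of $e(T)$ is absolutely continuous.

The Stieltjes transform of a finite measure has finite nontangential limits Lebesgue-almost everywhere. So for $\nu$-almost every $t>0$, the function $F(w):=w\int t'(t'-w)^{-1}\nu(dt')$ is bounded by some $C_t$ on all discs $|w-t-i\delta|\le\delta/2$ with $\delta\le1$.

Put $\zeta:=t+i\delta$. Once $C_t\gamma_k\le\delta/2$, the map $w\mapsto\zeta+\gamma_kF(w)$ sends this disc into itself and has a fixed point there. By uniqueness in (2), the fixed point is $\omega(\zeta)$, so $\omega-\zeta=o(\delta)$. Then (3) gives
$$
\int\frac{\delta^2\,K_{\nu,\gamma_k}(t,dz)}{(z-t)^2+\delta^2}=\delta\operatorname{Im}\frac{\omega}{\zeta(t-\omega)}\to1 .
$$
Integrating over $t$ proves the claim. ∎

### C.4 Proof of Theorem 5

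**(a)** If $\gamma_k\gamma_s>1$, apply Lemma 7 with $\eta=(\gamma_k\gamma_s)^{-1/4}$ and $\delta=\eta^3\gamma_k$. Otherwise the bound holds for large $C$, because $\mathcal E(\gamma_k)\le\mathcal E(\infty)$ and Step 1 of that lemma gives $\liminf\operatorname{Reg}^\star\ge0$.

**(b)** Take any sequence of parameter pairs with $\gamma_k\to0$ and $\gamma_k\gamma_s\to0$. All limits below are taken first in $p$ and then along this sequence. It suffices to show that the limiting regret tends to zero.

Set $\delta:=\{\gamma_k/(1+\gamma_s)\}^{1/2}$. Then $\delta$, $\gamma_k/\delta$ and $\delta\gamma_s$ all tend to zero. Choose $L\to\infty$ with $L\delta\gamma_s\to0$.

**The estimator.** Let $\chi_j(z):=\cos\{\frac\pi2(z/\delta-j)\}$ on $J_j:=[(j-1)\delta,(j+1)\delta]$, and zero elsewhere. Then $\sum_j\chi_j^2=1$. Keep the indices
$$
\mathcal J:=\{j:\ 2\le j\le1+\|e\|_\infty/\delta,\ \ \mathbb P(Z\in J_j)\le L\delta\},
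$$
and define
$$
\mathcal P_S(A):=\sum_{j\in\mathcal J}\chi_j(S)A\chi_j(S),\qquad \varrho(t,t'):=\sum_{j\in\mathcal J}\chi_j(t)\chi_j(t').
$$
In the eigenbasis of $S$, the map $\mathcal P_S$ multiplies entry $(i,l)$ by $\varrho(z_i,z_l)$. Define $\mathcal P_\Lambda$ likewise. Our estimator is $h(\mathcal P_S(\widetilde\Sigma))\widehat B$, with $h$ chosen below.

We have $0\le\varrho(t,t')\le\mathbf 1\{t,t'>0,\ |t-t'|\le2\delta\}$. At most $3/(L\delta)$ intervals have probability greater than $L\delta$. So $\varrho(t,t)=1$ on $(0,\|e\|_\infty]$ outside a set of length at most $2\delta+6/L$. By absolute continuity of $\nu$ on $(0,\infty)$,
$$
\varrho(e(T),e(T))\to\mathbf 1\{T>0\}\quad\text{in probability}. \tag{13}
$$

**Replacing $\widetilde\Sigma$ by $\Sigma_s$.** Given $S$, each entry of $\widetilde\Sigma-\Sigma_s$ in its eigenbasis has mean zero and variance at most $C/n_s$. Hence
$$
\limsup_p\mathbb E\|\mathcal P_S(\widetilde\Sigma-\Sigma_s)\|_2^2\le C\gamma_s\sum_{j\in\mathcal J}\mathbb P(Z\in J_j)^2\le C\gamma_sL\delta\to0 .
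$$

**Replacing $S$ by $\Lambda$.** The matrices $\chi_j(S)$, stacked vertically, form a contraction, and so do the $\chi_j(\Lambda)$. Therefore
$$
\|\mathcal P_S(\Sigma_s)-\mathcal P_\Lambda(\Sigma_s)\|_2^2\le C\sum_{j\in\mathcal J}\|\chi_j(S)-\chi_j(\Lambda)\|_2^2 .
$$
By (7), the limit in $p$ of the right side is at most $C\,\mathbb E\min\{1,(Z-e(T))^2/\delta^2\}$. This tends to zero by Lemma 10.

**Identifying the compression.** For bounded continuous $a$, as $p\to\infty$,
$$
\mathbb E\|\mathcal P_\Lambda(\Sigma_s)-a(\widehat\Sigma)\|_2^2\to\int\varrho(e(x),e(x'))^2\,d\Gamma-2\,\mathbb E\big[\varrho(e(T),e(T))\,a(T)\bar\psi(T)\big]+\mathbb E\,a(T)^2 .
$$
By Lemma 9 and (13), the upper limit of the right side is at most $\mathbb E(\bar\psi(T)-a(T))^2$. With the two replacements, this gives
$$
\limsup\,\limsup_p\,\mathbb E\|\mathcal P_S(\widetilde\Sigma)-a(\widehat\Sigma)\|_2^2\le\mathbb E(\bar\psi(T)-a(T))^2. \tag{14}
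$$

**Conclusion.** By Lemma 8 and positivity of $\psi$, the function $\bar\psi$ is injective on $\mathcal B\cup\{0\}$. So $\phi(T)$ is a Borel function of $\bar\psi(T)$. Given $\eta>0$, choose a bounded Lipschitz $h$ with $\mathbb E\{h(\bar\psi(T))-\phi(T)\}^2\le\eta$. By (6),
$$
\|h(\mathcal P_S(\widetilde\Sigma))-\Phi\|_2\le\operatorname{Lip}(h)\,\|\mathcal P_S(\widetilde\Sigma)-a(\widehat\Sigma)\|_2+\|(h\circ a-\phi)(\widehat\Sigma)\|_2 .
$$
Apply (14) and let $a(T)\to\bar\psi(T)$ in $L^2$. The iterated upper limit of $\mathbb E\|h(\mathcal P_S(\widetilde\Sigma))-\Phi\|_2^2$ is then at most $\eta$.

By (1), the limiting regret of our estimator is at most $s_+z_+\eta$, where $z_+$ is the bound on $\|S\|$ from Lemma 7 for $\gamma_k\le1$. The regret does not depend on $O$, and $\eta$ is arbitrary. ∎

## D Proofs in Section 5

### D.1 Proof of Theorem 6

Write $y_0=B^\top x_0+\varepsilon_0$ and $\widehat R(\xi):=k^{-1}\|y_0-\widetilde B_\xi^\top x_0\|^2$. Given $(B,X,Y,\widetilde X)$, this quadratic polynomial in $\xi$ has mean $R(\widetilde B_\xi)$.

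Each coefficient is $k^{-1}$ times a quadratic form in the Gaussian vector $(x_0,\varepsilon_0)\in\mathbb R^{p+k}$. Since $M_1$ and $M_2$ are contractions, the matrix of this form has norm at most $C(1+\|B\|+\|\widehat B\|)^2$. These norms have bounded moments, so each coefficient has expected conditional variance $O(1/p)$.

For fixed $D$, it follows that $\mathbb E\sup_{\|\xi\|_1\le D}|\widehat R(\xi)-R(\widetilde B_\xi)|=O(p^{-1/2})$. Hence
$$
\operatorname{Reg}(\widetilde B_{\widehat\xi})\le\min_{\|\xi\|_1\le D}\operatorname{Reg}(\widetilde B_\xi)+O(p^{-1/2}). \tag{15}
$$

The upper bounds in Theorems 2 and 5 use the multipliers $f(S)$ and $h(\mathcal P_S(\widetilde\Sigma))$. With probability tending to one, the matrices entering each multiplier have norms below a fixed constant. On that event, $f(S)$ and $\chi_j(S)$ are continuous functions of $M_1$, and $\widetilde\Sigma$ is a continuous function of $M_2$.

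Apply the Weierstrass theorem to these functions and to $h$. Each multiplier is then approximated in operator norm, to any accuracy, by a noncommutative polynomial in $M_1,M_2$ whose coefficients do not depend on $p$. The complementary event contributes $o(1)$, since the multipliers and the polynomials are bounded.

Every such polynomial is available in (15) once $D$ is large. This proves both upper bounds. The matching lower bound is Theorem 2 with $n_{\rm cal}=1$. ∎
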